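# Valence quarks and world lines in the Gibbs model in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gibbs's one-dimensional $U(1)$ model at nonzero chemical potential, the resolvent inside the ellipse of eigenvalues vanishes or diverges according as the valence mass $z$ lies below or above the sea mass $m$. We ask what this resolvent counts, and what becomes of it when $d$ space dimensions are added. We work with one flavor at infinite gauge coupling, and with valence masses in an eigenvalue-free hole inside the ellipse. There the resolvent is exactly the generating function for the number of monomers on the closed world lines of a monomer-dimer system. The divergence for $z>m$ persists at low temperature, but is absent near $z=m$ for heavy quarks at high temperature. For $d\ge3$ and $m$ in the hole, on lattices $L^d\times N$ with $N\gg L^{4/(d+2)}\log L$, we find the scaling limit $z\to m$ of the resolvent and of all its correlation functions. It is that of a unitary random matrix, and not that of the Gibbs model. The symmetric four-dimensional lattice is included.

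## 1. Introduction

At nonzero chemical potential the fermion determinant is complex, so a bounded observable can have an exponentially large average. Halasz, Jackson and Verbaarschot [1] found this behavior in the resolvent $G(z)$ of the Dirac operator when the valence mass $z$ differs from the sea mass $m$. They gave numerical evidence in Stephanov's matrix model [2] and an exact calculation in Gibbs's $U(1)$ model on a ring of $N$ sites [3]. Inside the ellipse of eigenvalues, their one-flavor result can be rewritten as

$$G(z)=\frac{Z'(z)}{N\,Z(m)},\tag{1}$$

where $Z$ is the partition function. A single valence quark has changed the mass everywhere on the lattice. Why does it do so, and how much of the lattice does it occupy when there are space directions as well?

The exact results known to us do not answer this. One-dimensional QCD has been solved for any number of colors [4]. The valence mass dependence is known in the microscopic limit of Osborn's matrix model [5,6], and the phases of the Dirac spectrum have been derived from a chiral Lagrangian in mean field theory [7]. None of these calculations starts from a spatially extended gauge theory.

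Our lattice is $\Lambda\times\mathbb Z_N$ with $\Lambda=\mathbb Z_L^d$, where $L,N\ge4$ are even. We put $n=L^d$ and $V=nN$. The link variables $U_v$, $U_{v,i}$ are independent uniform phases, and

$$D=e^{\mu}F-e^{-\mu}F^\dagger+\kappa K,\qquad F_{v,v-\hat0}=U_v,\qquad K_{v,v-\hat\imath}=U_{v,i}=-\overline{K_{v-\hat\imath,v}}.\tag{2}$$

This is the staggered Dirac operator at infinite coupling, with the staggered and boundary signs absorbed in the links. The Gibbs model is the case $d=0$. We fix $m,\mu,\kappa>0$ and define

$$Z(m)=\langle\det(m+D)\rangle,\qquad \Xi=\frac1V\partial_m\log Z,$$

$$G(z_1,\dots,z_r)=\frac1{Z(m)}\Big\langle\det(m+D)\prod_{a=1}^r\frac1V{\rm Tr}\frac1{z_a+D}\Big\rangle.\tag{3}$$

The valence masses always lie in the *hole* $\Omega$. This is the set of points inside the ellipse $\{2\sinh(\mu+i\theta):\theta\in\mathbb R\}$ whose distance from it exceeds $2d\kappa$. It contains the disc $|z|<2\sinh\mu-2d\kappa$.

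Our first result, Theorem 1, says that each valence quark replaces $m$ by its own mass on exactly one closed world line of a monomer-dimer configuration. A ring has only one world line, which explains (1). Our main result, Theorem 3, concerns $d\ge3$, $m\in\Omega$ and $L\to\infty$ with $N\gg L^{4/(d+2)}\log L$. In that limit the valence quark occupies a uniformly distributed fraction of the lattice, and

$$G\Big(m+\frac\zeta V\Big)=\frac{e^{\zeta\Xi}-1}{\zeta}+o(1).\tag{4}$$

The Gibbs model gives $\Xi e^{\zeta\Xi}$ instead.

The world lines resemble those of the interchange process in Tóth's representation of the Heisenberg ferromagnet [8]. For that process, Poisson-Dirichlet cycle lengths were proved on the complete graph by Schramm [9], and infinite cycles for $d\ge5$ by Elboim and Sly [10]. Macroscopic cycles for $d\ge3$ have recently been obtained at fixed large time [11]. These works concern independent transpositions, whereas ours are correlated in space and around the time circle. The closest correlated model we know is that of Hammond and Helmuth [12], on asymmetric two-dimensional tori. We use none of these theorems, but we do use the idea that local moves split and merge long cycles at mean-field rates [9,13]. The exponent $4/(d+2)$ was suggested by spin-wave estimates for the ferromagnet [14].

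World lines are introduced in section 2, and two solvable examples are compared in section 3. The exact formula is derived in section 4. Fixed $z\ne m$ is treated in section 5 and the limit $z\to m$ in section 6. Section 7 contains concluding remarks.

## 2. Generalities

Since $F$ is unitary, $e^\mu F-e^{-\mu}F^\dagger$ is normal with spectrum on the ellipse. Also $\|K\|\le2d$. Hence $z+D$ is invertible for every gauge field when $z\in\Omega$.

The hole grows with $\mu$, so (3) is analytic in a complex chemical potential $\mu'$ on a neighborhood of ${\rm Re}\,\mu'\ge\mu$. The imaginary part of $\mu'$ can be absorbed in the links. Therefore (3) is constant in $\mu'$, and we may compute it at arbitrarily large chemical potential. The same argument shows that the quenched resolvent vanishes in $\Omega$.

A term in the Leibniz expansion of $\det(m+D)$ survives the link average only if its permutation $\omega$ is an involution. Fixed points are called monomers and transpositions are called dimers. This gives the familiar representation [15]

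$$Z(m)=\sum_\omega w(\omega),\qquad w(\omega)=m^{M(\omega)}\kappa^{2k(\omega)},\tag{5}$$

where $M$ counts monomers and $k$ counts spatial dimers. We write $\mathbb P$ and $\mathbb E$ for the probability $w/Z$ and its expectation. The monomer density is $m\Xi$. By removing the dimer at a given site one sees that

$$\frac{m^2}{m^2+2+2d\kappa^2}\le m\Xi\le1.\tag{6}$$

The spatial dimers in time slice $t$ define an involution $s_t$ of $\Lambda$. The *world lines* are the cycles of the map

$$(x,t)\mapsto(s_tx,t+1).\tag{7}$$

A world line thus runs forward in time and crosses every spatial dimer that it meets. World lines correspond to the cycles of $\pi=s_N\cdots s_1$. For a world line $\gamma$, let $M_\gamma$ be its number of monomers. Let $p_\gamma$ be the fraction of sites that it visits, which is the same in every slice.

Below, $C$ and $c$ are positive constants independent of $L$ and $N$.

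## 3. Simple models

### 3.1 The ring

For $d=0$ one has $Z(z)=\lambda_+^N+\lambda_-^N$ with $\lambda_\pm=z/2\pm\sqrt{1+z^2/4}$. Then (1) gives

$$G(m+\zeta/N)=\Xi e^{\zeta\Xi}+o(1),\qquad \Xi\to(m^2+4)^{-1/2}.$$

### 3.2 A unitary random matrix

At the opposite extreme, let $D=e^\mu U$ with $U$ Haar distributed in $U(V)$. Then $Z=m^V$ and $\Xi=1/m$. For $|z|<e^\mu$ we expand

$${\rm Tr}(z+D)^{-1}=\sum_{k\ge1}(-z)^{k-1}{\rm Tr}D^{-k}.$$

Let $e_k(U)$, $k\le V$, be the elementary symmetric functions of the eigenvalues. By orthogonality of characters, $\langle e_k(U)\prod_a{\rm Tr}U^{-k_a}\rangle$ equals $\prod_a(-1)^{k_a-1}$ if $\sum k_a=k$, and is zero otherwise. Hence

$$G(z_1,\dots,z_r)=\frac1{(mV)^r}\sum_{k_a\ge1,\ \sum k_a\le V}\ \prod_a\Big(\frac{z_a}m\Big)^{k_a-1}.$$

For $z_a=m+\zeta_a/V$ this Riemann sum converges to

$$\mathcal G_r(\zeta;\Xi)=\Xi^r\int_{p_a\ge0,\ \sum p_a\le1}e^{\Xi\sum_a\zeta_ap_a}\,dp_1\cdots dp_r.\tag{8}$$

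## 4. The resolvent as a sum over world lines

**Theorem 1.** *For every $d\ge0$ and all $z_1,\dots,z_r\in\Omega$,*

$$G(z_1,\dots,z_r)=\mathbb E\sum_{\gamma_1,\dots,\gamma_r\ {\rm distinct}}\ \prod_{a=1}^r\frac{M_{\gamma_a}}{mV}\Big(\frac{z_a}m\Big)^{M_{\gamma_a}-1}.\tag{9}$$

*Proof.* Put $y_v=e^{-\mu}\bar U_v$ and factorize $z+D=(1+X_z)e^\mu F$. Then

$$(1+X_z)_{uv}=(z+D)_{u,v-\hat0}\;y_v,\qquad \det(e^\mu F)=\pm\prod_vy_v^{-1}.\tag{10}$$

The diagonal of $X_z$ vanishes. Its other entries are monomials in the $y$'s, and column $v$ is divisible by $y_v$. By section 2 we may take $\mu$ so large that all $\|X_{z_a}\|<1/2$. Then

$${\rm Tr}(z+D)^{-1}=\partial_z{\rm Tr}\log(1+X_z),$$

with a uniformly convergent logarithmic series.

Because of the factor $\det(e^\mu F)$, the average over temporal links extracts the coefficient of $\prod_vy_v$ from

$$\det(1+X_m)\prod_a{\rm Tr}\log(1+X_{z_a}).\tag{11}$$

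We may therefore compute modulo all $y_v^2$. Closed walks with a repeated vertex then drop out of the logarithm, leaving

$${\rm Tr}\log(1+X_z)\equiv\sum_\Gamma x_z(\Gamma),\qquad x_z(\Gamma)=(-1)^{|\Gamma|-1}\prod_{(u,v)\in\Gamma}(X_z)_{uv}.$$

The sum is over directed simple cycles. The determinant $\det(1+X_m)$ is the sum of $\prod x_m(\Gamma)$ over families of disjoint cycles, and a product of overlapping cycles is again zero. Thus (11) is congruent to the Leibniz expansion of $\det(1+X_m)$ in which $r$ distinct nontrivial cycles are selected, in all possible ways, and given the masses $z_1,\dots,z_r$.

By (10), the term of $\det(m+D)$ with permutation $\omega$ corresponds to the permutation $u\mapsto\omega(u)+\hat0$ in $\det(1+X_m)$. Changing masses does not affect the link variables. The surviving terms are therefore those of (5), with the same signs.

For such $\omega$, the map $u\mapsto\omega(u)+\hat0$ differs from (7) only in that it skips the lower end of each temporal dimer, which becomes a fixed point. Its nontrivial cycles therefore carry the same monomers as the world lines. Each selected world line contributes $(z_a/m)^{M_{\gamma_a}}$, and differentiation in the $z_a$ gives (9). ∎

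For $d=0$ there is one world line, and (9) reduces to (1).

### 4.1 More colors

The formula extends to Haar distributed $U(N_c)$ links, although we will not use this later. Assigning a permutation of the colors to each link defines an $N_c$-fold cover of the lattice. We claim that (9) holds with $\mathbb E$ the average over pairs (cover, monomer-dimer configuration on it), weighted by $w$. It suffices to show that $U(N_c)$ can be replaced by its subgroup of permutation matrices with arbitrary phases, since the proof above applies on each cover. For the determinant alone this replacement is due to Hall, Puder and Sawin [16].

A temporal link $y$ enters through $(\det y)^{-1}$ times a power series in its entries. For either group, invariance under phases and permutations shows that only the monomials $\prod_ay_{a,\sigma a}$ contribute, each with weight ${\rm sgn}(\sigma)/N_c!$. So the temporal links can be replaced.

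Let $\vartheta$ be the resulting time shift on the sites $(v,a)$. As above, we obtain the Leibniz terms $\omega$ of $\det(m+D)$, multiplied by a factor that depends only on $\vartheta\omega$ and the monomers. After the temporal phases are averaged, temporal edges occur only as dimers.

Now exchange the targets of two hops along the same directed spatial link, and exchange their images under $\vartheta$. These targets are not on temporal dimers. The operation preserves $\vartheta\omega$ and reverses the sign of $\omega$. Each spatial link therefore enters only through a minor times a conjugate minor. Such products have the same average in both groups, because the exterior powers are irreducible and inequivalent for both. This proves the claim.

## 5. The resolvent at fixed valence mass

### 5.1 Switches

We first extract independent random variables from the correlated dimers. Block $i$, for $1\le i\le N/2$, consists of the slices $2i-1$ and $2i$. We use the following notation:

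- $\omega_i$ is the set of dimers touching block $i$, and $\sigma_i=s_{2i}s_{2i-1}$.
- $b_i$ is the set of temporal dimers between blocks $i$ and $i+1$, with $b_0=b_{N/2}$.
- The *free edges* of block $i$ are the edges touching it, other than those to block $i-1$.

Given $b_{i-1}$ and $b_i$, the configuration $\omega_i$ is independent of the remaining dimers.

The edges of $\Lambda$ split by direction and parity into perfect matchings $\mathcal M_1,\dots,\mathcal M_{2d}$. For $J\subset\mathcal M_j$, let $\tau_J$ be the product of the transpositions $\tau_e$, $e\in J$.

**Lemma 1.** *There is $\delta=\delta(m,\kappa,d)\in(0,1)$ with the following property. Fix $i$ and $j$, and let $\mathcal P$ record the occupation of a fixed set of edges, none of them free in block $i$. From $\mathcal P$, $\omega_i$ and fresh randomness one can construct a set $S\subset\mathcal M_j$ such that:*

*(a) Given $\mathcal P$, the edges of $\mathcal M_j$ belong to $S$ independently with probability $\delta$.*

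*(b) Let $\xi\subset S$ consist of the edges carrying a dimer in slice $2i$, and let $\omega^\circ$ be $\omega$ with these dimers removed. Given $(S,\omega^\circ)$, the set $\xi$ is a uniform subset of $S$.*

*(c) In $\omega^\circ$, the sites of $S$ are monomers in slice $2i$ and are fixed by $s_{2i-1}$. In particular $\sigma_i=\sigma_i^\circ\tau_\xi$.*

*Proof.* Call $e=\{x,y\}\in\mathcal M_j$ *open* if $s_{2i-1}$ fixes $x$ and $y$, and in slice $2i$ these sites are either two monomers or one dimer. Put $a=\frac12\min(m^2,\kappa^2)$. Select open edges independently, with probability $a/m^2$ in the first case and $a/\kappa^2$ in the second. Call the selected set $S'$. The two states of a selected edge have the same weight $a$, and changing the state affects no other edge of $\mathcal M_j$. So (b) and (c) hold for $S'$.

Suppose $e\notin S'$. Remove the spatial dimers at $x,y$ in slice $2i-1$ and all dimers at $x,y$ in slice $2i$, and select $e$. Only free edges change. Other open edges stay open and keep their state, and at most four others become open. This map is boundedly many-to-one and changes weights by a bounded factor. Hence

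$$\mathbb P(e\in S'\mid\mathcal P,\,S'\setminus\{e\})\ge\delta$$

for a constant $\delta$. Reveal $S'$ in a fixed order. Retain $e\in S'$ with probability $\delta$ divided by the conditional probability of $e\in S'$ given $\mathcal P$ and the earlier edges. The retained set $S$ satisfies (a). The thinning uses only $\mathcal P$, $S'$ and fresh randomness, so (b) and (c) persist. ∎

### 5.2 Low and high temperature

**Theorem 2.** *Let $d\ge1$ and $z\in\Omega$. The constants in (a) and (b) may depend on $z$.*

*(a) If $|z|<m$, then $|G(z)|\le Ce^{-cN}$.*

*(b) If $z>m$, then*

$$\frac{C^{-n}}{zV}\,\frac{Z(z)}{Z(m)}\le G(z)\le\frac1z\,\frac{Z(z)}{Z(m)}.$$

*In particular $G(z)\ge e^{cV}$ once $N$ is large enough.*

*(c) If $N$ is fixed and $2de\,N\kappa^2<m^2$, there is $R>m$ such that $G$ is bounded on $\Omega\cap\{|z|\le R\}$, uniformly in $L$.*

*Proof.* Let $v$ be a site in slice 1, with world line $\gamma(v)$ and monomer indicator $\chi_v$. By (9) and translation invariance,

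$$G(z)=m^{-1}\,\mathbb E\big[\chi_v\,(z/m)^{M_{\gamma(v)}-1}\big].\tag{12}$$

(a) Follow $\gamma(v)$ through the blocks $i<N/2$. Given the earlier blocks, it enters block $i$ at a known site, which lies on one edge of $\mathcal M_1$. By Lemma 1 this edge is in $S\setminus\xi$ with probability $\delta/2$, and then the world line meets a monomer in slice $2i$. Therefore

$$m|G(z)|\le\big[1-\tfrac\delta2(1-|z|/m)\big]^{N/2-1}.$$

(b) The upper bound follows from $M_\gamma\le M$ and $\mathbb E(z/m)^M=Z(z)/Z(m)$. For the lower bound it suffices to show that, at sea mass $z$, the event "there is one world line and $M\ge1$" has probability at least $C^{-n}$.

Remove all dimers touching slices 1, 2 and 3. Assign the edges of a Hamiltonian path of $\Lambda$ alternately to slices 1 and 2. Go through these edges, inserting a dimer whenever its ends lie on different world lines. Each insertion merges two world lines. In the end there is only one, and slice 3 consists of monomers. This map is at most $C^n$-to-one and changes weights by at most $C^n$, which proves the bound. The last assertion follows from (6) and Jensen's inequality, $Z(z)/Z(m)\ge(z/m)^{m\Xi V}$.

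(c) Call an edge of $\Lambda$ active if it carries a dimer in some slice. Any $k$ given edges are all active with probability at most $(N\kappa^2/m^2)^k$, as one sees by removing dimers. At most $(2de)^k$ trees with $k$ edges contain a given site. So the active cluster of $v$ has more than $k$ sites with probability at most $(2deN\kappa^2/m^2)^k$. Since $M_{\gamma(v)}$ is at most $N$ times the size of this cluster, (12) is bounded when $(R/m)^N\,2deN\kappa^2/m^2<1$. ∎

## 6. The limit $z\to m$

By Theorem 2(b), formula (1) remains correct for $z>m$ at zero temperature, up to factors $e^{o(V)}$. In this section we show that it fails on the scale $z-m\sim1/V$.

**Theorem 3.** *Let $d\ge3$ and $m\in\Omega$. Let $L\to\infty$ with*

$$\varepsilon^2:=L^{4/(d+2)}\log L\,/\,N\to0.$$

*Then for every $r\ge1$, uniformly for bounded complex $\zeta_a$,*

$$G\Big(m+\frac{\zeta_1}V,\dots,m+\frac{\zeta_r}V\Big)=\mathcal G_r(\zeta;\Xi)+o(1).$$

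For $d=3$ the condition is $N\gg L^{4/5}\log L$, which allows $N=L$. In that case a world line has no time to diffuse across the box in one period, so we cannot argue that $\pi$ is a uniform permutation. We show instead that colorings of $\Lambda$ which are almost invariant under $\pi$ are well mixed.

Throughout the proof $L$ is large and $T=\lfloor N/6\rfloor$. A *coloring* is a map $\alpha:\Lambda\to\{+,-,\bullet,\circ\}$. Permutations act on colorings, and hence unitarily on the space with orthonormal basis $|\alpha\rangle$, which we identify with functions of $\alpha$. On this space put

$$P_e=\tfrac12(1-\tau_e),\qquad H_j=\sum_{e\in\mathcal M_j}P_e,\qquad H=\sum_jH_j,\qquad A_i=\mathbb E[\sigma_i\mid b_{i-1},b_i].$$

The $A_i$ are contractions. We write $\|\cdot\|_2$ for the Hilbert-Schmidt norm.

### 6.1 Slow modes

**Lemma 2.** *If $T\le a\le N/2-T$, then*

$$\log\mathbb E\|A_{a+T}\cdots A_{a+1}\|_2\le C\varepsilon^2Nn/L^2.$$

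*Proof.* We first count the low eigenvalues of $H$, using the comparison method of [17]. Divide $\Lambda$ into boxes with sides between $\ell$ and $2\ell$. For a box $B$ with $\nu$ sites, let $H_B$ be the sum of $P_e$ over its edges.

Write each transposition $(xy)$ in $B$ as a product of neighbor transpositions along a coordinate path, using each edge at most twice. The paths have length at most $C\ell$, and each edge lies on at most $C\nu\ell$ of them. The triangle and Cauchy-Schwarz inequalities give

$$\sum_{\{x,y\}\subset B}P_{xy}\le C\nu\ell^2H_B.$$

Consider an irreducible representation of $S_\nu$ whose Young diagram has first row $\nu-k$. The sum of all transpositions acts on it as the sum of the contents, which is at most $\nu(\nu-k-1)/2$. Hence $\sum P_{xy}\ge\nu k/4$ and $H_B\ge ck/\ell^2$.

Such a representation contains an $S_{\nu-k}$-invariant vector. These components are therefore spanned by functions symmetric in some $\nu-k$ sites, and have total dimension at most $(4\nu)^k(\nu+1)^4$. For $t=C\ell^2\log L$ with $C$ large, it follows that ${\rm Tr}\,e^{-tH_B}\le2(\nu+1)^4$.

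Put $\lambda=n\ell^{-d-2}$, and take $\ell\le L^{2/(d+2)}$, so that $\lambda\ge L^{d-2}\ge L$. Let $\mathcal N_\ell$ be the number of eigenvalues of $H$ not exceeding $2d\lambda+1$. Since $H\ge\sum_BH_B$,

$$\log\mathcal N_\ell\le t(2d\lambda+1)+\sum_B\log{\rm Tr}\,e^{-tH_B}\le Cn\ell^{-d}\log L.\tag{13}$$

Next we estimate the effect of one block. Apply Lemma 1 with $\mathcal P=(b_a,\dots,b_{i-1})$. It gives $\mathbb E[\sigma_i\mid S,\omega^\circ]=\sigma_i^\circ\prod_{e\in S}(1-P_e)$. By Jensen's inequality, for every $\mathcal P$-measurable matrix $Y$ and every $j$,

$$\mathbb E\big[\|A_iY\|_2^2\mid\mathcal P\big]\le{\rm Tr}\,Y^\dagger\prod_{e\in\mathcal M_j}(1-\delta P_e)\,Y={\rm Tr}\,Y^\dagger(1-\delta)^{H_j}Y.\tag{14}$$

Let $Q_j$ be the spectral projection on $H_j\ge\lambda$. Put $Q=\sum_jQ_j$, and let $\Pi$ be the spectral projection on $Q<1/n$. Then

$$1=\Pi+\sum_jQ_jR,\qquad R=Q^{-1}(1-\Pi),\qquad\|R\|\le n.$$

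Since $H\le2d\lambda+nQ$, the min-max principle gives ${\rm rank}\,\Pi\le\mathcal N_\ell$.

Insert this decomposition to the right of $A_i$, and apply (14) to each term $Q_jR$ with its own $j$. For $u_i=\mathbb E\|A_i\cdots A_{a+1}\|_2$ we obtain

$$u_i\le2dn\,e^{-\delta\lambda/2}u_{i-1}+\mathcal N_\ell^{1/2}\le e^{-\delta\lambda/4}u_{i-1}+\mathcal N_\ell^{1/2}.$$

The sequence $u_i$ is nonincreasing and starts at $2^n$. Use the recursion successively for $\ell=1,2,4,\dots$ up to $L^{2/(d+2)}$. By (13), at each scale $C\ell^2\log L$ steps bring $u_i$ below $3\mathcal N_\ell^{1/2}$. The total number of steps is at most $C\varepsilon^2N\le T$. At the last scale the right side of (13) is at most $C\varepsilon^2Nn/L^2$. ∎

### 6.2 Invariant colorings

Let $\eta_0$ be any random coloring, possibly depending on all of $\omega$, such that $\pi\eta_0$ and $\eta_0$ differ at no more than two sites. Put $\eta_i=\sigma_i\cdots\sigma_1\eta_0$ and $\mathcal F=(b_T,\dots,b_{N/2})$. We denote entropy by $\mathsf H$ and mutual information by $I$.

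**Lemma 3.** *For some $1\le i<T$,*

$$I(\eta_{i-1};\omega_i\mid\mathcal F,b_{i-1})+I(\eta_i;\omega_i\mid\mathcal F,b_i)\le C\varepsilon^2n/L^2.\tag{15}$$

*Proof.* Put $W=(\omega_1,\dots,\omega_T)$, $Y_1=A_{2T}\cdots A_{T+1}$ and $Y_2=A_{N/2}\cdots A_{2T+1}$. Given $(\mathcal F,W)$, the remaining blocks are independent. Write $\alpha'\sim\alpha$ if the two colorings differ at no more than two sites. The event $\eta_0=\alpha$ implies $\pi\alpha\sim\alpha$, so

$$\mathbb P(\eta_0=\alpha\mid\mathcal F,W)\le\sum_{\alpha'\sim\alpha}\langle\alpha'|Y_2Y_1|\sigma_T\cdots\sigma_1\alpha\rangle\le f(\alpha)\,h(\sigma_T\cdots\sigma_1\alpha),$$

where

$$f(\alpha)=\sum_{\alpha'\sim\alpha}\big\|Y_2^\dagger|\alpha'\rangle\big\|,\qquad h(\alpha)=\big\|Y_1|\alpha\rangle\big\|.$$

Consequently

$$\mathsf H(\eta_0\mid\mathcal F,W)=\mathsf H(\eta_T\mid\mathcal F,W)\ge-\mathbb E\log f(\eta_0)-\mathbb E\log h(\eta_T).$$

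The functions $f$ and $h$ are $\mathcal F$-measurable. Positivity of relative entropy gives

$$\mathsf H(\eta_0\mid\mathcal F)\le-2\,\mathbb E\log f(\eta_0)+\mathbb E\log\sum_\alpha f(\alpha)^2,$$

and likewise for $\eta_T$ and $h$. Moreover $\sum h^2=\|Y_1\|_2^2$ and $\sum f^2\le(4n)^4\|Y_2\|_2^2$. Adding these inequalities and using Lemma 2, we find

$$I(\eta_0;W\mid\mathcal F)+I(\eta_T;W\mid\mathcal F)\le C\varepsilon^2Nn/L^2.$$

Given $(\mathcal F,b_{i-1})$, the block $\omega_i$ is independent of $\omega_{<i}$. The chain rule therefore gives

$$I(\eta_0;W\mid\mathcal F)=\sum_{i\le T}I(\eta_0,\omega_{<i};\omega_i\mid\mathcal F,b_{i-1})\ge\sum_{i\le T}I(\eta_{i-1};\omega_i\mid\mathcal F,b_{i-1}).$$

Revealing the blocks in reverse order bounds $\sum_iI(\eta_i;\omega_i\mid\mathcal F,b_i)$ by $I(\eta_T;W\mid\mathcal F)$. Averaging over $i<T$ proves (15). ∎

From now on $i$ is this block, $\eta=\eta_{i-1}$ and $\mathcal P=(\mathcal F,b_{i-1})$.

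We use (15) through a standard decoupling bound [18]. Suppose that $\phi$ may depend on $\mathcal C$, and that $\mathbb E[e^{\theta\phi(\alpha,Y)}\mid\mathcal C]\le e^{Cn\theta^2}$ for each fixed $\alpha$ and all real $\theta$. Then, for any random $X$,

$$|\mathbb E\phi(X,Y)|\le C\sqrt{n\,I(X;Y\mid\mathcal C)},\qquad\mathbb E|\phi(X,Y)|\le C\sqrt{n\,(1+I(X;Y\mid\mathcal C))}.\tag{16}$$

Indeed, the variational formula for relative entropy gives $\theta\,\mathbb E\phi\le I+Cn\theta^2$ and $\theta\,\mathbb E|\phi|\le I+\log2+Cn\theta^2$. By McDiarmid's inequality, the hypothesis holds for a centered function of at most $n$ independent bits with bounded differences.

**Lemma 4.** *Let $g$ be a $\mathcal P$-measurable function of colorings which changes by at most $C$ when one site is recolored. Let $g^{\rm sym}$ be its average over all permutations of $\Lambda$. Then*

$$|\mathbb Eg(\eta)-\mathbb Eg^{\rm sym}(\eta)|\le C\varepsilon n.$$

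*Proof.* Fix $j$ and take $S,\xi$ from Lemma 1. For any $\mathcal P$-measurable function $f$, put

$$|f|_j=\max_{e\in\mathcal M_j}\|P_ef\|_\infty,\qquad f^S=\prod_{e\in S}(1-P_e)f,$$

where the supremum also runs over the values of $\mathcal P$.

First condition on $\mathcal C=(\mathcal F,\omega_i^\circ,S)$, and let $\eta'=\tau_\xi\eta=(\sigma_i^\circ)^{-1}\eta_i$. The set $S$ is generated from $\mathcal F$, $\omega_i$ and fresh randomness. Hence the chain rule gives

$$I(\eta';\xi\mid\mathcal C)\le I(\eta_i;\omega_i\mid\mathcal F,b_i).$$

Apply (16) to $\phi(\alpha,\xi)=f(\tau_\xi\alpha)-f^S(\alpha)$ with $X=\eta'$. Since $\tau_\xi\eta'=\eta$ and $f^S(\eta')=f^S(\eta)$, we get

$$|\mathbb Ef(\eta)-\mathbb Ef^S(\eta)|\le C|f|_j\,\varepsilon n/L.$$

Next, $I(\eta;S\mid\mathcal P)\le I(\eta;\omega_i\mid\mathcal P)$, and the average of $f^S$ over $S$ is $(1-\delta)^{H_j}f$. A second application of (16) yields

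$$\big|\mathbb E\,[f-(1-\delta)^{H_j}f](\eta)\big|\le C|f|_j\,\varepsilon n/L.\tag{17}$$

The operator $(1-\delta)^{H_j}$ contracts $|\cdot|_j$ by the factor $1-\delta$. Its powers converge to the average over all $\tau_J$, $J\subset\mathcal M_j$. Summing (17) over these powers, and noting that $f$ and $f\circ\tau_J$ have the same average, we obtain

$$|\mathbb Ef(\tau_J\eta)-\mathbb Ef(\eta)|\le C|f|_j\,\varepsilon n/L.\tag{18}$$

This holds for every $j$ and every $J\subset\mathcal M_j$.

Every permutation $\sigma$ of $\Lambda$ is a product of at most $(2d-1)L$ such $\tau_J$ [19]. Indeed, Hall's theorem factors it into $2d-1$ permutations which each act along one axis, and odd-even transposition sorting performs each of them in $L$ rounds. The Lipschitz bound on $g$ is invariant under permutations. Telescoping (18) therefore gives $|\mathbb Eg(\sigma\eta)-\mathbb Eg(\eta)|\le C\varepsilon n$. Now average over $\sigma$. ∎

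### 6.3 Lengths of the world lines

Choose $k$ distinct marks $x_1,\dots,x_k$ uniformly in $\Lambda$. The first-return map of $\pi$ induces a permutation of the marks. Its law $q_k$ is a class function on $S_k$. We claim that

$$q_k(\rho)\to1/k!\qquad\text{for all }k\text{ and all }\rho\in S_k.\tag{19}$$

Fix $k\ge0$ and $\rho_0\in S_k$, and define $\eta_0$ as follows. If the induced permutation is not $\rho_0$, all sites are $\circ$. Otherwise:

- Each cycle without marks receives an independent fair sign.
- A site $x$ is $\bullet$ if the first mark among $\pi x,\pi^2x,\dots$ is $x_1$.
- All other sites are $\circ$.

The $\bullet$ sites form an arc of a cycle, so $\pi\eta_0\sim\eta_0$ and section 6.2 applies. The coloring $\eta$ is obtained by the same rule from the transported marks and from the return map $\pi'$ at the entrance of block $i$. The transported marks are still uniform and independent of $(\omega,S)$.

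We use two symmetric test functions of a pair of colors:

- $\psi_1$ is $1$ on $(\bullet,\bullet)$, is $-1$ on a $\bullet$ paired with a sign, and is zero otherwise.
- $\psi_2(a,b)=2ab-1$ if $a$ and $b$ are both signs, and is zero otherwise.

Take $j=1$. Flipping the dimer on $e=\{x,y\}\in S$ preserves the measure and replaces $\pi'$ by $\pi'\tau_e$.

If $x$ and $y$ are both $\bullet$, the flip cuts a mark-free cycle out of the arc, leaving one of them $\bullet$ and the other signed. The reverse flip reinserts that cycle. The permutation of the marks is unchanged, so $\psi_1$ changes sign.

If $x$ and $y$ are both signed, the average of $\psi_2$ over the signs is $+1$ or $-1$ according as they lie on the same cycle or not. The flip exchanges these two cases. Thus, for both test functions,

$$\mathbb E\sum_{\{x,y\}\in S}\psi(\eta_x,\eta_y)=0.$$

By (15) and (16), we may replace the sum over $S$ by $\delta$ times the sum over $\mathcal M_1$, with error $O(\varepsilon n/L)$. Lemma 4 then gives, for two uniformly chosen distinct sites $u,v$,

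$$\mathbb E\psi(\eta_u,\eta_v)=O(\varepsilon).$$

Regard $u$ and $v$ as two further marks, at a cost $O(1/n)$. For $\psi_1$, with $k\ge1$, the left side is $2q_{k+2}(\rho)-2q_{k+2}(\rho')$. Here $\rho$ is $\rho_0$ with the cycle of $x_1$ lengthened by two, while $\rho'$ has that cycle lengthened by one and an extra fixed point. For $\psi_2$ the left side is $q_{k+2}(\rho)-q_{k+2}(\rho')$, where now $\rho$ has an extra 2-cycle and $\rho'$ has two extra fixed points.

Splitting a fixed point off any cycle therefore changes $q_{k+2}$ by $o(1)$. Every conjugacy class is connected to the identity by such moves, which proves (19).

Now divide $k_1+\dots+k_r$ marks into groups of sizes $k_a\ge1$. Exactly $\prod(k_a-1)!$ permutations have these groups as their cycles. Hence

$$\mathbb E\sum_{\gamma_1,\dots,\gamma_r\ {\rm distinct}}\prod_ap_{\gamma_a}^{k_a}\ \to\ \frac{\prod_a(k_a-1)!}{(\sum_ak_a)!}=\int_{p_a\ge0,\ \sum p_a\le1}\prod_ap_a^{k_a-1}\,dp_a.\tag{20}$$

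These are the moments of the Poisson-Dirichlet law with parameter one.

### 6.4 Monomers on a world line

It remains to show that the monomers are shared among the world lines in proportion to their lengths:

$$\mathbb E\max_\gamma|\Delta_\gamma|\to0,\qquad\Delta_\gamma=M_\gamma/V-m\Xi\,p_\gamma.\tag{21}$$

We use the theorem of Heilmann and Lieb [20]: on any finite graph with nonnegative dimer weights, the monomer-dimer partition function is nonzero if all monomer weights have positive real part.

Let $M_B$ be the number of monomers in a subset $B$ of one slice. Conditioning on $\mathcal P$ leaves a monomer-dimer model on a subgraph. So the polynomial $\mathbb E[s^{M_B}\mid\mathcal P]$ has at most $n$ zeros $s_l$, all with ${\rm Re}\,s_l\le0$. For real $\theta$ it follows that

$$\frac{d^2}{d\theta^2}\log\mathbb E[e^{\theta M_B}\mid\mathcal P]=\sum_l\frac{-s_le^\theta}{(e^\theta-s_l)^2}\le\frac n2.\tag{22}$$

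The same bound holds without conditioning. In particular, the monomer number of a slice has variance at most $n/2$. Averaging over slices gives $\mathbb E|M/V-m\Xi|\le n^{-1/2}$.

Take the coloring of section 6.3 with $k=0$, which gives each world line an independent sign $\eta_\gamma$. Let $\chi_x$ indicate a monomer at $(x,2i-1)$, and put $\bar\chi_x=\mathbb E[\chi_x\mid\mathcal P]$. By (22) and Cauchy-Schwarz, $\sum_x(\chi_x-\bar\chi_x)\alpha_x$ satisfies the hypothesis of (16) for fixed signs $\alpha_x$. Thus

$$\mathbb E\Big|\sum_x(\chi_x-\bar\chi_x)\eta_x\Big|=o(n).$$

Apply Lemma 4 to $g(\alpha)=|\sum_x(\bar\chi_x-m\Xi)\alpha_x|$, counting $\bullet$ and $\circ$ as zero. Under a uniform permutation of $\alpha$ the sum has variance $O(n)$, so

$$g^{\rm sym}\le\Big|\sum_x(\bar\chi_x-m\Xi)\Big|+C\sqrt n.$$

The right side has expectation $O(\sqrt n)$. Altogether,

$$\mathbb E\Big|\sum_x(\chi_x-m\Xi)\eta_x\Big|=o(n).$$

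By translation invariance in time, the same estimate holds in every slice. Summing over slices gives $\mathbb E|\sum_\gamma\eta_\gamma\Delta_\gamma|\to0$. For fixed $\omega$, the average of $|\sum_\gamma\eta_\gamma\Delta_\gamma|$ over the signs is at least $\max_\gamma|\Delta_\gamma|$. This proves (21).

### 6.5 The correlation functions

We can now complete the proof of Theorem 3. For each $k\ge1$,

$$\mathbb E\Big|\sum_\gamma(M_\gamma/V)^k-(m\Xi)^k\sum_\gamma p_\gamma^k\Big|\to0.$$

For $k=1$ this is the concentration of $M/V$. For $k\ge2$ the difference is at most $2k\max|\Delta_\gamma|$, and (21) applies.

Sums over distinct world lines are polynomials in these power sums, which are all bounded by one. Hence (20) holds with $p_\gamma$ replaced by $M_\gamma/(m\Xi V)$. By (6), $m\Xi$ stays away from zero.

Since $\Omega$ is open, $m+\zeta_a/V$ lies in $\Omega$ for large $V$. Theorem 1 gives

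$$G\Big(m+\frac{\zeta_1}V,\dots,m+\frac{\zeta_r}V\Big)=\mathbb E\sum_{\gamma_1,\dots,\gamma_r\ {\rm distinct}}\prod_a\frac{M_{\gamma_a}}{mV}\exp\Big(\frac{\zeta_aM_{\gamma_a}}{mV}\Big)+O(1/V).$$

The power series in $\zeta$ is dominated by that of $m^{-r}\exp(\sum|\zeta_a|/m)$. Inserting (20) term by term gives (8). ∎

## 7. Conclusions

In the hole of the spectrum, a valence quark measures the number of monomers on one world line. The behavior found in [1] for the Gibbs model arises because its only world line fills the ring. In higher dimensions the divergence for $z>m$ survives at low temperature. It is not a consequence of unequal masses alone, since it disappears near $z=m$ when the world lines are short.

Under the assumptions of Theorem 3, the correlation functions near $z=m$ depend on the lattice only through $\Xi$, and they coincide with those of a unitary random matrix. This is visible even at equal masses, where

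$$G(\underbrace{m,\dots,m}_{r})=\frac{\Xi^r}{r!}+o(1).$$

Thus the condensate $V^{-1}{\rm Tr}(m+D)^{-1}$ does not factorize under the complex weight. Its variance is $-\Xi^2/2+o(1)$, against $-\Xi^2$ in the Gibbs model.

Our proofs require one flavor, infinite coupling and valence masses in $\Omega$. They say nothing about $z$ among the eigenvalues. For $U(N_c)$ we have established the world line formula, but not Theorems 2 and 3.
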